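# A SHORT PROOF OF THE APPROXIMATE KKT THEOREM FOR GENERALIZED BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Idrissi, Kalmoun and Lafhim state that local solutions of a locally Lipschitz bilevel problem with a variational-inequality lower level satisfy approximate KKT (AKKT) conditions, if the lower-level feasible sets obey a compactness condition and a constraint qualification. We give a short proof by penalizing the lower-level constraints inside the gap function. No sensitivity theorem for problems with moving constraints is used. The proof needs only that the lower-level feasible sets are locally bounded and that the gap function is lower semicontinuous near the solution. Two examples show that the published statement requires one convention and one correction. Partial subgradients must be components of full subgradients. Subgradients of the lower-level operator must either be allowed to vary with the auxiliary points or be taken in Clarke's sense. We prove the theorem with either correction. Neither is needed for a continuously differentiable operator.

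**Keywords.** Approximate KKT conditions; Bilevel optimization; Gap function; Penalty method; Variational inequality.

## 1. INTRODUCTION

This paper concerns the generalized bilevel optimization problem

$$\min_{x,y} f(x,y)\quad\text{subject to}\quad g_i(x)\le 0\ \ (i=1,\dots,p),\quad y\in S(x), \tag{1.1}$$

in which $S(x)$ consists of the points $y\in Y(x)$ with

$$\langle F(x,y),y-z\rangle\le 0\quad \forall z\in Y(x). \tag{1.2}$$

Here $x\in\mathbb R^n$, $F=(F_1,\dots,F_m)$, and

$$Y(x)=\{z\in\mathbb R^m: G_j(x,z)\le 0,\ j=1,\dots,q\}.$$

All data are locally Lipschitz, and no convexity is assumed.

Gap-function penalties for such problems were studied in [1, 2], and their local minimizers were recently examined in [3]. AKKT conditions are treated in [4] for smooth programs, in [5] for Lipschitz programs, and in [6] for a regularized gap reformulation of bilevel programs. The main result of El Idrissi, Kalmoun and Lafhim [7, Theorem 5.1] asserts that a local solution $(\bar x,\bar y)$ of (1.1) is an AKKT point under the following hypothesis.

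**(H)** For some $\varepsilon>0$, the set $\{(x,z):\|x-\bar x\|\le\varepsilon,\ z\in Y(x)\}$ is compact, and $\mathscr M_x(z)=\{0\}$ at each of its points, where

$$\mathscr M_x(z)=\Big\{\lambda\in\mathbb R^q_+:\ 0\in\sum_j\lambda_j\partial_yG_j(x,z),\ \ \lambda_jG_j(x,z)=0\ \ \forall j\Big\}.$$

The proof in [7] is the only one we know. It penalizes the gap function, whose Lipschitz continuity and subgradients come from Clarke's sensitivity theorem for constrained value functions [8, Corollary 1 of Theorem 6.5.2]. It then invokes Berge's maximum theorem. Quoting a general AKKT theorem such as [5, Theorem 3.4] would shorten the penalty step, but the sensitivity theorem would still be required.

**Our contributions.** We move the lower-level constraints into the gap function as a penalty. The result is a maximum over a fixed ball. It is automatically Lipschitz, and its subgradients already contain the lower-level multipliers. Both the sensitivity theorem and the maximum theorem thus drop out, leaving basic subdifferential calculus and Carathéodory's theorem. The argument uses (H) only to know that $Y$ is locally bounded and that the gap function is lower semicontinuous, so we prove Theorem 4.1 under these two weaker assumptions.

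We do not prove the statement of [7] verbatim for every nonsmooth $F$, because in that generality it is false (Example 5.1). Its residuals use one basic subgradient of each $F_s$ for all the auxiliary points $z_r$. There are two natural repairs:

- let the subgradient depend on $r$, as the KKT system and inclusion (5.4) of [7] do;
- keep a single subgradient, but take it in Clarke's sense.

We prove both versions. They coincide with or imply the printed one when the sets $\partial F_s$ are convex near the solution, for instance when $F$ is $C^1$. Partial subgradients are understood as components of full subgradients, as in the proof of [7, Theorem 6.1]. Example 5.2 shows that this convention is also needed.

The ingredients have a history. Penalizing both levels is due to Ishizuka and Aiyoshi [9]. The closest construction is that of Lu and Mei [10, Section 3]. For convex lower-level programs with smooth constraints, they penalize the constraints inside the value function and let the inner parameter grow faster than the outer one. The outer penalty argument is the usual one from [4, 5]. What we add is the combination of these ideas into an elementary proof for (1.1), the weaker hypotheses, and the two examples.

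**Paper organization.** Section 2 lists the calculus rules. Section 3 studies the penalized gap function, and Section 4 proves the theorem. Section 5 contains the examples, which are not used in the proof. Section 6 gives closing remarks.

## 2. PRELIMINARIES

We write $u=(x,y)$, $t_+=\max\{t,0\}$ and $N=n+m+1$. All functions in this section are locally Lipschitz.

A vector $\xi$ is a Fréchet subgradient of $\phi$ at $w$ if $\phi(w')\ge\phi(w)+\langle\xi,w'-w\rangle+o(\|w'-w\|)$. The basic subdifferential $\partial\phi(w)$ consists of the limits of Fréchet subgradients at points tending to $w$. The mapping $\partial\phi$ is nonempty-valued and locally bounded, and its graph is closed. The set $\operatorname{conv}\partial\phi(w)$ is Clarke's generalized gradient. For a function of $(x,y)$, the symbols $\partial_x\phi$ and $\partial_y\phi$ denote the projections of $\partial\phi$ onto the two factors.

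We use three rules from [11].

$(\mathscr C_1)$ *Fermat's rule* [11, Theorem 10.1]. If $w$ is a local minimizer of $\phi$, then $0\in\partial\phi(w)$.

$(\mathscr C_2)$ *Chain rule* [11, Theorem 10.49 and Corollary 10.9]. For $H=(H_1,\dots,H_l)$,

$$\partial(\theta\circ H)(w)\subset\bigcup_{c\in\partial\theta(H(w))}\ \sum_i\partial(c_iH_i)(w).$$

This includes the sum rule. It also shows that a subgradient of a finite maximum is a convex combination of subgradients of the functions attaining it. In particular, a subgradient of $\phi_+$ at $w$ has the form $t\xi$ with $\xi\in\partial\phi(w)$ and $t\in[0,1]$, where $t=0$ if $\phi(w)<0$ and $t=1$ if $\phi(w)>0$.

$(\mathscr C_3)$ *Gradient formula* [11, Theorem 9.61]. The set $\operatorname{conv}\partial\phi(w)$ is the convex hull of the limits of $\nabla\phi(w^l)$ along points of differentiability $w^l\to w$. Hence $\partial(c\phi)(w)\subset c\operatorname{conv}\partial\phi(w)$ for every $c\in\mathbb R$.

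The next lemma is a standard envelope formula (compare [11, Theorem 10.13]). We include its proof.

**Lemma 2.1.** *Let $K\subset\mathbb R^m$ be nonempty and compact, and let $v(w)=\min_{z\in K}L(w,z)$ for $w\in\mathbb R^d$. Then $v$ is locally Lipschitz. If all minimizers for a given $w$ lie in $\operatorname{int}K$, then every element of $\operatorname{conv}\partial v(w)$ is a convex combination of $d+1$ vectors $\xi_r$ with $(\xi_r,0)\in\partial L(w,z_r)$, where each $z_r$ is a minimizer for $w$.*

*Proof.* The functions $L(\cdot,z)$, $z\in K$, have common local Lipschitz constants, which $v$ inherits. By $(\mathscr C_3)$ and Carathéodory's theorem, it suffices to treat one limit $\xi=\lim\nabla v(w^l)$ with $w^l\to w$.

Choose minimizers $z^l$ for $w^l$. Along a subsequence they tend to a minimizer $z$ for $w$, so $z^l\in\operatorname{int}K$ for large $l$. For all $z'\in K$,

$$L(w',z')\ge v(w')=L(w^l,z^l)+\langle\nabla v(w^l),w'-w^l\rangle+o(\|w'-w^l\|).$$

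Thus $(\nabla v(w^l),0)$ is a Fréchet subgradient of $L$ at $(w^l,z^l)$, and $(\xi,0)\in\partial L(w,z)$. ∎

## 3. THE PENALIZED GAP FUNCTION

The gap function of (1.2) is

$$\varphi(u)=\sup_{z\in Y(x)}\langle F(u),y-z\rangle,\qquad \sup\emptyset=-\infty.$$

Let $Z(u)$ be the set where the supremum is attained. A point $u$ is feasible for (1.1) exactly when $g(x)\le0$, $G(u)\le0$ and $\varphi(u)\le0$, and then $\varphi(u)=0$.

The constraint qualification enters the proof only through the following lemma. Its second half is a classical argument of parametric optimization; see [12].

**Lemma 3.1.** *If $\mathscr M_x(z)=\{0\}$ for all $z\in Y(x)$, then $\varphi$ is lower semicontinuous at $(x,y)$ for every $y$.*

*Proof.* The points $z$ with $\max_jG_j(x,z)<0$ are dense in $Y(x)$. Otherwise some $z\in Y(x)$ would be a local minimizer of $\max_jG_j(x,\cdot)$ with value $0$. Then $(\mathscr C_1)$ and $(\mathscr C_2)$ would give $\lambda\in\mathscr M_x(z)$ with $\sum_j\lambda_j=1$.

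Each such strictly feasible $z$ belongs to $Y(x')$ for all $x'$ near $x$. Hence $\liminf_{u'\to u}\varphi(u')\ge\langle F(u),y-z\rangle$. Take the supremum over these $z$. ∎

Now let $\bar u=(\bar x,\bar y)$ be feasible, and let $Y$ be locally bounded at $\bar x$. Fix a closed ball $K$ whose interior contains $Y(x)$ for all $x$ near $\bar x$. For $k\in\mathbb N$, put

$$P(x,z)=\sum_jG_j(x,z)_+,\qquad \varphi_k(u)=\max_{z\in K}\big\{\langle F(u),y-z\rangle-kP(x,z)\big\},$$

and let $Z_k(u)$ be the set of maximizers. Each $\varphi_k$ is locally Lipschitz. Since $P(x,\cdot)$ vanishes on $Y(x)$,

$$\varphi(u)\le\varphi_k(u)\quad\text{for all }k\text{ and all }u\text{ near }\bar u. \tag{3.1}$$

**Lemma 3.2.** *Suppose that $\varphi$ is lower semicontinuous at $\bar u$. If $u^k\to\bar u$ and $z^k\in Z_k(u^k)$, then every cluster point of $\{z^k\}$ lies in $Z(\bar u)$. Moreover, $\varphi_k(\bar u)\to0$.*

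*Proof.* By (3.1),

$$\liminf_k\big[\langle F(u^k),y^k-z^k\rangle-kP(x^k,z^k)\big]\ge\varphi(\bar u)=0.$$

The inner products are bounded, so $P(x^k,z^k)\to0$. A cluster point $z$ therefore satisfies $z\in Y(\bar x)$ and $\langle F(\bar u),\bar y-z\rangle\ge0$, which means $z\in Z(\bar u)$. Taking $u^k=\bar u$, we obtain $0\le\varphi_k(\bar u)\le\langle F(\bar u),\bar y-z^k\rangle\to0$. ∎

For $z\in\mathbb R^m$, $\lambda\in\mathbb R^q$, vectors $\delta_j=(\delta_{1,j},\delta_{2,j})\in\mathbb R^n\times\mathbb R^m$ and vectors $\nu_s\in\mathbb R^{n+m}$, write

$$D(u;z,\lambda,\delta,\nu)=\Big(-\sum_j\lambda_j\delta_{1,j},\ F(u)\Big)+\sum_s(y_s-z_s)\nu_s .$$

We say that a family $\nu^1,\dots,\nu^N$ is

- of *type (a)* at $u$ if $\nu^r_s\in\partial F_s(u)$ for all $r,s$;
- of *type (b)* at $u$ if $\nu_s^r$ does not depend on $r$ and lies in $\operatorname{conv}\partial F_s(u)$ for all $s$.

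**Lemma 3.3.** *Suppose that $Z_k(u)\subset\operatorname{int}K$. Then each $\zeta\in\partial\varphi_k(u)$ is a convex combination*

$$\zeta=\sum_{r=1}^N\gamma_rD(u;z_r,\lambda_r,\delta^r,\nu^r),$$

*where $z_r\in Z_k(u)$, $\lambda_r\in[0,k]^q$, $\delta^r_j\in\partial G_j(x,z_r)$, and*

$$F(u)+\sum_j\lambda_{r,j}\delta^r_{2,j}=0,\qquad \lambda_{r,j}=\begin{cases}0&\text{if }G_j(x,z_r)<0,\\ k&\text{if }G_j(x,z_r)>0.\end{cases} \tag{3.2}$$

*The family $(\nu^r)$ can be chosen of either type.*

*Proof.* Put $L(x,a,z)=\langle a,z\rangle+kP(x,z)$ and $v(x,a)=\min_{z\in K}L(x,a,z)$. Then $\varphi_k(u)=\theta(u,F(u))$ with $\theta(x,y,a)=\langle a,y\rangle-v(x,a)$.

By $(\mathscr C_2)$, every subgradient of $L$ at $(x,a,z)$ has the form

$$\Big(\sum_j\lambda_j\delta_{1,j},\ z,\ a+\sum_j\lambda_j\delta_{2,j}\Big),$$

with $\delta_j\in\partial G_j(x,z)$ and $\lambda_j\in[0,k]$ as in the second part of (3.2). Apply Lemma 2.1 at $w=(x,F(u))$, and use $\partial(-v)\subset-\operatorname{conv}\partial v$. It follows that every subgradient of $\theta$ at $(u,F(u))$ is a convex combination

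$$\sum_{r=1}^N\gamma_r\Big(-\sum_j\lambda_{r,j}\delta^r_{1,j},\ F(u),\ y-z_r\Big),$$

with $z_r\in Z_k(u)$ and with (3.2). Now apply $(\mathscr C_2)$ to $\theta(u,F(u))$. The inclusion $\partial(cF_s)\subset c\operatorname{conv}\partial F_s$, with $c=\sum_r\gamma_r(y_s-z_{r,s})$, gives the representation of type (b).

For type (a), note that $D$ is affine in $\nu$ and that $\prod_s\operatorname{conv}\partial F_s(u)=\operatorname{conv}\prod_s\partial F_s(u)$. So $\zeta$ is a convex combination of vectors $D(u;z_r,\lambda_r,\delta^r,\nu)$ with $\nu_s\in\partial F_s(u)$. By Carathéodory's theorem in $\mathbb R^{n+m}$, $N$ of these vectors suffice. ∎

## 4. AKKT CONDITIONS

**Definition 4.1.** A feasible point $\bar u$ is an *AKKT point of type (a)*, respectively *(b)*, if there exist

- points $u^k\to\bar u$ and $z_r^k\to z_r\in Z(\bar u)$, $r=1,\dots,N$;
- nonnegative multipliers $\mu^k,\alpha_i^k,\beta_j^k,\lambda^k_{r,j},\gamma_r^k$ with $\sum_r\gamma^k_r=1$;
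- subgradients $\eta^k\in\partial f(u^k)$, $\rho_i^k\in\partial g_i(x^k)$, $\vartheta_j^k\in\partial G_j(u^k)$, $\delta_j^{r,k}\in\partial G_j(x^k,z_r^k)$;
- families $(\nu^{r,k})_r$ of the stated type at $u^k$,

such that the following conditions hold.

$(\mathscr A_{1,2})$ $\displaystyle\ \eta^k+\sum_i\alpha_i^k(\rho_i^k,0)+\sum_j\beta_j^k\vartheta_j^k+\mu^k\sum_r\gamma_r^kD(u^k;z_r^k,\lambda_r^k,\delta^{r,k},\nu^{r,k})\to0$.

$(\mathscr A_3)$ $\ F(u^k)+\sum_j\lambda^k_{r,j}\delta^{r,k}_{2,j}\to0$ for each $r$.

$(\mathscr A_4)$ If $g_i(\bar x)<0$, then $\alpha_i^k=0$ for large $k$.

$(\mathscr A_5)$ If $G_j(\bar u)<0$, then $\beta_j^k=0$ for large $k$.

$(\mathscr A_6)$ If $G_j(\bar x,z_r)<0$, then $\lambda^k_{r,j}=0$ for large $k$.

The $x$-component and the $y$-component of the vector in $(\mathscr A_{1,2})$ are the expressions whose norms are minimized in the residuals $m_1$ and $m_2$ of [7, Definition 5.1]. The vector in $(\mathscr A_3)$ plays the same role for $m_3$. The residuals printed there require $\nu$ to be of both types at once. If each $\partial F_s$ is convex-valued near $\bar u$, type (b) meets that requirement.

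**Theorem 4.1.** *Let $\bar u$ be a local optimal solution of (1.1). Suppose that $Y$ is locally bounded at $\bar x$ and that $\varphi$ is lower semicontinuous on a neighborhood of $\bar u$. Then $\bar u$ is an AKKT point of type (a) and an AKKT point of type (b). In particular, this holds under (H).*

*Proof.* The last assertion follows from Lemma 3.1. Choose a closed ball $B$ centered at $\bar u$ on which (3.1) holds, $\varphi$ is lower semicontinuous, and $\bar u$ is optimal among feasible points. Put

$$R_k(u)=\sum_ig_i(x)_++P(x,y)+\varphi_k(u)_+ .$$

By Lemma 3.2, $R_k(\bar u)\to0$. Hence the numbers $\tau_k=(R_k(\bar u)+1/k)^{-1/2}$ satisfy $\tau_k\to\infty$ and $\tau_kR_k(\bar u)\to0$. Let $u^k$ be a minimizer over $B$ of

$$J_k(u)=f(u)+\tfrac12\|u-\bar u\|^2+\tau_kR_k(u).$$

*Step 1. Convergence.* We have

$$J_k(u^k)\le J_k(\bar u)=f(\bar u)+o(1), \tag{4.1}$$

so $R_k(u^k)\to0$. Let $\tilde u$ be a cluster point of $\{u^k\}$. Then $g(\tilde x)\le0$ and $G(\tilde u)\le0$. By (3.1) and lower semicontinuity, also $\varphi(\tilde u)\le0$. Thus $\tilde u$ is feasible, and (4.1) yields

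$$f(\tilde u)+\tfrac12\|\tilde u-\bar u\|^2\le f(\bar u)\le f(\tilde u).$$

Therefore $u^k\to\bar u$.

*Step 2. Multipliers.* For large $k$ we have $u^k\in\operatorname{int}B$. We also have $Z_k(u^k)\subset\operatorname{int}K$, by Lemma 3.2 and the inclusion $Z(\bar u)\subset\operatorname{int}K$. Rules $(\mathscr C_1)$ and $(\mathscr C_2)$, applied to $J_k$, give

$$\bar u-u^k=\eta^k+\sum_i\alpha_i^k(\rho_i^k,0)+\sum_j\beta_j^k\vartheta_j^k+\mu^k\zeta^k. \tag{4.2}$$

Here $\eta^k,\rho_i^k,\vartheta_j^k$ are subgradients as in Definition 4.1, $\zeta^k\in\partial\varphi_k(u^k)$, and $\alpha_i^k,\beta_j^k,\mu^k\in[0,\tau_k]$. Moreover, $\alpha_i^k=0$ if $g_i(x^k)<0$, and $\beta_j^k=0$ if $G_j(u^k)<0$.

Expand $\zeta^k$ by Lemma 3.3, with the desired type. Pass to a subsequence along which $z_r^k\to z_r$ for every $r$. By Lemma 3.2, $z_r\in Z(\bar u)$. Now (4.2) gives $(\mathscr A_{1,2})$ and (3.2) gives $(\mathscr A_3)$. A constraint that is strictly satisfied at a limit point is strictly satisfied along the sequence for large $k$, which gives $(\mathscr A_4)$–$(\mathscr A_6)$. ∎

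**Remark 4.1.** If $Y(x)$ is a fixed nonempty compact set, then $\varphi$ is continuous and Theorem 4.1 needs no constraint qualification. This covers equality constraints written as pairs of inequalities, for which (H) fails in the smooth case.

**Remark 4.2.** Under (H), our sequences also have the property $z_r^k\in Z(u^k)$ noted in [7, Remark 5.1]. Suppose that $G_j(x^k,z_r^k)>0$ for infinitely many $k$, so that $\lambda^k_{r,j}=k$. Dividing the equation in (3.2) by $k$ and passing to a limit produces a nonzero element of $\mathscr M_{\bar x}(z_r)$, which is impossible. Hence $z_r^k\in Y(x^k)$ for large $k$, and

$$\varphi(u^k)\ge\langle F(u^k),y^k-z_r^k\rangle=\varphi_k(u^k)\ge\varphi(u^k).$$

**Remark 4.3.** Under (H), every compact neighborhood of $Y(\bar x)$ contains $Y(x)$ in its interior for $x$ near $\bar x$, and can serve as $K$. So the data need only be Lipschitz near $\bar u$ and, for $G$, near $\{\bar x\}\times Y(\bar x)$.

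## 5. RELATIONSHIP WITH THE ORIGINAL FORMULATION

The first example shows that types (a) and (b) cannot be imposed together. Hence [7, Theorem 5.1] fails as printed.

**Example 5.1.** Let $n=2$, $m=1$, and

$$f=y-x_2,\qquad F=y-|x_1|-x_2,\qquad g\equiv-1,\qquad G=y^2-1.$$

Then $Y(x)=[-1,1]$ and (H) holds. Near the origin, $y\in S(x)$ means $F(x,y)=0$, and at such points $f=|x_1|$. So the origin is a local solution.

At every point, $\partial_xf=\{(0,-1)\}$ and $\partial_xF\subset\{(1,-1),(-1,-1)\}$, while $g$ and $G$ do not depend on $x$. If one element of $\partial_xF$ serves all $r$, the $x$-component in $(\mathscr A_{1,2})$ equals $(0,-1)+c(\pm1,-1)$ for some $c\in\mathbb R$. Its squared norm is $c^2+(1+c)^2\ge\frac12$. Thus the residual $m_1$ of [7] is at least $1/\sqrt2$ for every choice of points and multipliers.

One could instead read $\partial_x$ and $\partial_y$ as subdifferentials with the other variable frozen. Example 5.1 is unaffected by this change. The next example shows that the theorem then fails even for constant $F$, where the two types agree.

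**Example 5.2.** For $t,w\in\mathbb R$, let

$$h(t,w)=\min\big\{|w|-2t,\ \max\{-2t-5w,\ 2t+|w+t|\}\big\}.$$

If $t\ge0$, then $h(t,w)=|w|-2t$. If $t<0$, then $h(t,\cdot)$ has successive slopes $-1,-5,-1,1$ with breakpoints $0,-3t/4,-t$, and $h(t',w)=2t'+|w+t'|$ for $(t',w)$ near $(t,-t)$. Also, $h(t,0)=-2t$ for all $t$. Consequently:

(i) $h(t,\cdot)$ attains its minimum $-2|t|$ at $w(t)=(-t)_+$, and at every other point its subgradients have modulus at least $1$;

(ii) the subdifferential of $h(\cdot,w(t))$ at $t$ is $\{-2\}$ for $t\ge0$ and $[1,3]$ for $t<0$.

Take $n=m=2$, $f=x_2$, $F\equiv(0,1)$, $g\equiv-1$, and

$$G_1(x,z)=\min\{h(x_1,z_1)+x_2,\ |z_1-1|\}-z_2,\qquad G_2(x,z)=z_2-1.$$

Let $\bar x=(0,0)$ and $\bar y=(1,0)$. The sets $Y(x)$ are uniformly bounded near $\bar x$. The $z_2$-derivatives of $G_1$ and $G_2$ are $-1$ and $1$. For small $x$, both constraints are active only when $z_1$ is near $-1$ or $2$, where $G_1$ is affine with nonzero $z_1$-derivative. Hence (H) holds.

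The set $S(x)$ consists of the minimizers of $z_2$ over $Y(x)$. So $\bar u$ is feasible and $Z(\bar u)=\{(0,0),(1,0)\}$. Near $\bar u$ we have $G_1(x,y)=|y_1-1|-y_2$. By (i), feasible points there satisfy $0\le y_2\le x_2-2|x_1|$. Thus $\bar u$ is a local solution.

Suppose that the AKKT conditions hold with frozen-variable subdifferentials. The multipliers of $G_2$ vanish for large $k$, and $G_1$ does not depend on $x$ near $\bar u$. So, apart from $f$, only the indices $r$ with $z_r=(0,0)$ contribute to the $x$-component of $(\mathscr A_{1,2})$.

For these indices, $G_1(x,z)=h(x_1,z_1)+x_2-z_2$ near $(\bar x,z_r)$. Condition $(\mathscr A_3)$ forces $\lambda^k_{r,1}\to1$, and then (i) forces $z^k_{r,1}=w(x_1^k)$ for large $k$. By (ii), the $x$-component equals $(0,1)-c(e,1)$ with $c\ge0$ and $|e|\ge1$. Its squared norm is at least $c^2+(1-c)^2\ge\frac12$, a contradiction.

## 6. CONCLUSION

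Once the lower-level constraints are penalized inside the gap function, the AKKT theorem for (1.1), in the corrected forms of Definition 4.1, follows from one penalty argument and an envelope formula on a fixed ball. The proof uses only local Lipschitz continuity of the data, local boundedness of $Y$, and lower semicontinuity of the gap function near the solution. We have not determined whether the last assumption can be removed.
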